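# A Sharp Overlap Threshold for Fitting Block Models to Mixed Membership Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with overlapping communities are often analyzed by fitting a block model and reading each label as the node's main community. We determine when this reading is correct under the Dirichlet mixed membership model with many strongly assortative communities. For identical communities, the maximum likelihood homogeneous block model is consistent if and only if a node's largest membership is on average at least twice its second largest. This holds exactly when the overlap parameter $\alpha_0$ is at most a universal constant $\theta_*\approx2.85$. Above the threshold, the fit keeps a fraction $\theta_*/\alpha_0$ of the communities and erases the rest, however large the network is. For unequal communities, the survivors have total Dirichlet weight between $\min(\alpha_0,1)$ and $\theta_*$, and both bounds are attained. The same constant decides whether any resolution parameter makes modularity maximization consistent.

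## 1 Introduction

Many community detection methods return a partition of the nodes, although individuals usually belong to several communities. One might hope that the partition loses only the secondary memberships, and still places each node in the community that matters most to it.

The mixed membership model of Airoldi et al. (2008) is a natural setting in which to test this hope. Membership vectors are drawn from a Dirichlet distribution, and one parameter $\alpha_0$ controls the overlap. The stochastic block model is the limit $\alpha_0\to0$. Anandkumar, Ge, Hsu and Kakade (2014) showed that a tensor method learns the memberships even when the number of communities $k$ grows. For every constant $\alpha_0$, their requirements scale as they do for the block model.

Constant overlap is thus harmless to a method that models it. We ask how much overlap the block model itself can tolerate, and what it finds when there is more.

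### 1.1 Summary of Results

**Homogeneous models:** Suppose that the communities have equal sizes, with connectivity $p$ within a community and $q$ across communities. As $k\to\infty$, the expected largest and second largest memberships of a node tend to limits $M_1(\alpha_0)$ and $M_2(\alpha_0)$. Let $\theta_*$ be the unique solution of
$$M_1(\theta_*)=2M_2(\theta_*).$$

**Theorem 1.1 (Main result).** *Fix $\alpha_0>0$, and consider networks on $n$ nodes with*
$$k\to\infty,\qquad n\ge k^2\log k,\qquad \frac{p-q}{\sqrt p}\gg\frac{k\log n}{\sqrt n},\qquad \frac pq\to\infty .$$
*Fit the homogeneous block model with at most $k$ blocks by maximum likelihood. There is a random set $S$ of communities with*
$$|S|/k\to\min(1,\theta_*/\alpha_0)$$
*such that the fit assigns all but $o(n)$ nodes to their largest community within $S$, up to relabeling. The fraction of nodes not assigned to their largest community tends to $\max(0,1-\theta_*/\alpha_0)$. All limits are in probability.*

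At $\alpha_0=6$, for example, more than half of the communities disappear. This happens although all communities are statistically identical and the fit is allowed the true number of blocks.

**Unequal communities:** When sizes and densities vary, the fit keeps the communities whose strength exceeds a cutoff. Their Dirichlet parameters sum to at most $\theta_*$, for every profile of strengths. If $\alpha_0\le1$, almost all communities survive.

**Other criteria:** In the homogeneous model, and for any ratio $p/q$, some resolution makes modularity maximization consistent if and only if $\alpha_0\le\theta_*$. The accuracy of standard modularity tends to zero as $\alpha_0$ grows. Fitting a full $k\times k$ connectivity matrix does not help, since that fit already fails above a smaller constant $\theta_\dagger\approx1.62$.

### 1.2 Overview of Techniques

**Why communities are erased:** An edge generated by community $j$ stays inside a small block essentially only when both endpoints are assigned to $j$. Suppose that we keep a fraction $\kappa$ of the communities. Each survivor faces less competition, and it captures an endpoint of one of its own edges with probability $M_1(\kappa\alpha_0)$. The fraction of community edges inside blocks is therefore
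$$\kappa\,M_1(\kappa\alpha_0)^2,$$
which is largest at $\kappa=\min(1,\theta_*/\alpha_0)$. The main work is to show that no other kind of partition does better.

**Reduction to multipliers:** Every partition into small blocks is matched, up to a small error, by a rule of the form $\arg\max_j b_j\pi(j)$. Here $\pi$ is the node's membership vector and $b_j\ge0$ is a multiplier for community $j$.

**Concavity in the distribution of multipliers:** The objective is not concave in $b$, but its limit is concave in the empirical distribution of the $b_j$. A likelihood ratio comparison then gives the structure of the global maximizer.

### 1.3 Related Work

**Learning mixed memberships:** Anandkumar et al. (2014) and Hopkins and Steurer (2017) give guarantees for estimators designed for the Dirichlet model. In those results, more signal compensates for more overlap. The threshold found here persists at arbitrarily large signal.

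**Fitting block models:** Bickel and Chen (2009) and Choi, Wolfe and Airoldi (2012) prove consistency of likelihood fits when the block model is correct. The closest work under misspecification is that of Choi and Wolfe (2014). For bipartite arrays and a fixed number of blocks, they show that the fit approaches the best block approximation of the true model. They do not identify that approximation. To our knowledge, it has not previously been determined for the Dirichlet model with many communities.

**Modularity:** Newman (2016) relates modularity to the homogeneous block model likelihood. McDiarmid and Skerman (2025) survey modularity on random graphs, and Bhamidi et al. (2026) study its near-maximizers in block models. Klimm, Jones and Schaub (2021) and Janson et al. (2026) treat graphons. Rybarczyk (2025) studies the maximum modularity of random intersection graphs, another model with overlap.

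**Partitions with large first moments:** Khot and Naor (2009) maximize the sum of squared first moments over partitions of Gaussian space. They conjectured that three parts suffice even when more are allowed. Our objective is a Dirichlet analogue, and the passage from partitions to maxima of linear functions is familiar from their work. We also use three classical tools: the gamma representation (Kingman, 1993), likelihood ratio comparison (Karlin, 1968), and first-order conditions over mixing measures (Lindsay, 1983).

## 2 Community Models and Partitions

### 2.1 The Mixed Membership Model

The nodes $u\in[n]$ have independent membership vectors $\pi_u\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_k)$. Put $\alpha_0=\sum_j\alpha_j$ and $\hat\alpha_j=\alpha_j/\alpha_0$. Given the memberships, each pair $u\ne v$ is joined independently with probability $\pi_u^\top P\pi_v$. The matrix $P$ has diagonal entries $p_j>q$ and off-diagonal entries $q\geq0$. We write $G$ for the adjacency matrix and $|G|$ for the number of edges.

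Define
$$\beta=\sum_j(p_j-q)\hat\alpha_j^2,\qquad w_j=\frac{(p_j-q)\hat\alpha_j}{\beta},\qquad d=n(q+\beta),\qquad\lambda=\frac{\beta}{q+\beta}.$$
The average degree is about $d$, and $\lambda$ is the share of edges due to communities. We call $w_j$ the *strength* of community $j$ and $\alpha_j$ its *Dirichlet weight*. The model is *homogeneous* if $\hat\alpha_j=1/k$ and $p_j=p$ for all $j$. In that case $w_j=1$.

**Partitions:** A partition $z$ gives node $u$ a label $z_u$. Let $\mu_i$ be the fraction of nodes with label $i$, and put
$$s(z)=\sum_i\mu_i^2,\qquad \tilde s(z)=\frac{ns(z)-1}{n-1}.$$
Thus $\tilde s(z)$ is the fraction of node pairs inside blocks. Let $f_{\rm in}(z)$ be the fraction of edges inside blocks. The distance $\mathrm{dist}(z,z')$ is the smallest fraction of nodes on which $z$ and $z'$ disagree after a one-to-one relabeling.

For $b\in[0,\infty)^k$, define the partition
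$$z^b_u=\arg\max_j b_j\pi_u(j),$$
with ties broken by index. We write $z^S$ when $b$ is the indicator of a set $S$. The *dominant partition* is $z^{\rm dom}=z^{[k]}$.

### 2.2 The Largest Memberships

We use the following facts from Kingman (1993, Chapter 9). Let $y_1>y_2>\cdots$ be the points of a Poisson process with intensity $\theta e^{-y}\,dy/y$ on $(0,\infty)$. Their sum has the Gamma$(\theta)$ law and is independent of the normalized sequence. That sequence has the Poisson–Dirichlet law, which is the limit of the sorted coordinates of $\mathrm{Dir}(\theta/k,\dots,\theta/k)$. Also, normalizing independent Gamma$(\alpha_j)$ variables gives a $\mathrm{Dir}(\alpha)$ vector that is independent of their sum.

Put $M_r(\theta)=\mathbb Ey_r/\theta$ and $E_1(t)=\int_t^\infty e^{-y}\,dy/y$. Then
$$m(\theta):=\theta M_1(\theta)=\int_0^\infty\big(1-e^{-\theta E_1(t)}\big)\,dt .$$

**Lemma 2.1 (The critical overlap).** *The ratio $M_2/M_1$ is continuous and strictly increasing. It equals $1/2$ at a unique $\theta_*>1$, and $\sqrt2-1$ at a unique $\theta_\dagger<\theta_*$. The function $\theta M_1(\theta)^2$ increases strictly up to $\theta_*$ and decreases strictly afterwards.*

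Numerical quadrature gives $\theta_*\approx2.85$ and $\theta_\dagger\approx1.62$. No proof uses these decimal values.

## 3 Criteria for Fitting a Partition

**Homogeneous block model:** For $z\in[k]^n$, consider independent edges with probability $p'$ inside blocks and $q'\le p'$ across blocks. Let $\ell(z)$ be the log-likelihood maximized over $(p',q')$, minus its maximum over $p'=q'$. A *likelihood fit* is any $\hat z\in[k]^n$ with
$$\ell(\hat z)\ge\max_z\ell(z)-o(\lambda|G|).$$
This includes every exact maximizer.

**Modularity:** Let $v_i$ be the share of the total degree that lies in block $i$. Modularity at resolution $\gamma\ge0$ is
$$Q_\gamma(z)=f_{\rm in}(z)-\gamma\sum_iv_i^2$$
(Reichardt and Bornholdt, 2006). It is maximized over partitions with any number of blocks. The standard choice is $\gamma=1$ (Newman and Girvan, 2004). We call $\Gamma=1+(\gamma-1)/\lambda$ the *effective resolution*.

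**Unrestricted block models:** One can also maximize the profile likelihood with an arbitrary symmetric $k\times k$ connectivity matrix (Bickel and Chen, 2009). Its degree-corrected version (Karrer and Newman, 2011) maximizes $\mathcal I(z)$, the mutual information between the labels at the two ends of a uniformly random oriented edge.

## 4 Analysis of the Fitted Partition

### 4.1 Homogeneous Mixed Membership Models

We consider sequences of models under the following assumptions. "With high probability" means with probability tending to one.

**[A1] Constant overlap:** $\alpha_0$ is fixed and $k\to\infty$.

**[A2] Network size:** $n\ge k^2\log k$.

**[A3] Signal:** $\lambda^2d/\log^2n\to\infty$.

**[A4] Strong assortativity:** $k\lambda\to\infty$.

In the homogeneous model, $\lambda^2d\ge n(p-q)^2/(k^2p)$, and A4 is equivalent to $p/q\to\infty$. Theorem 1.1 therefore follows from the next statement.

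**Theorem 4.1 (Likelihood fits).** *Consider the homogeneous model under A1–A4, and put $\kappa=\min(1,\theta_*/\alpha_0)$. For every likelihood fit $\hat z$ there is a random set $S\subseteq[k]$ such that, in probability,*
$$|S|/k\to\kappa,\qquad\mathrm{dist}(\hat z,z^S)\to0,\qquad\mathrm{dist}(\hat z,z^{\rm dom})\to1-\kappa. \tag{1}$$

The result for modularity does not need A4. Define the error scale
$$\delta=k^{-1/2}+(\lambda^2d)^{-1/2},$$
and note that $\delta\log k\to0$.

**Theorem 4.2 (Modularity).** *Consider the homogeneous model under A1–A3, and let $\hat z_\gamma$ be any maximizer of $Q_\gamma$.*

*(a) If $k\delta\ll\Gamma\ll k$, for instance if $\Gamma=k/\log k$, then $\hat z_\gamma$ satisfies (1).*

*(b) If $\alpha_0>\theta_*$, there is $c>0$ such that, with high probability, $\mathrm{dist}(\hat z_\gamma,z^{\rm dom})\ge c$ simultaneously for all $\gamma\ge0$.*

*(c) If $1\le\Gamma\ll k$ and $\alpha_0\ge2$, then with high probability*
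$$\mathrm{dist}(\hat z_\gamma,z^{\rm dom})\ge1-C_0\,\alpha_0^{-1/7}\log\alpha_0,$$
*where $C_0$ is an absolute constant.*

**Remark 1:** Part (b) covers resolutions chosen from the data, or with knowledge of the true memberships. Part (c) covers standard modularity.

**Proposition 4.1 (Unrestricted block models).** *Consider the homogeneous model under A1–A3, with $\lambda$ bounded away from zero and $\alpha_0>\theta_\dagger$. There is $c>0$ such that, with high probability, every maximizer over $[k]^n$ of either unrestricted criterion is at distance at least $c$ from $z^{\rm dom}$.*

**Remark 2:** The cause of this failure is different. Color the communities with about $\sqrt k$ colors, and label each node by the colors of its two largest communities. Above $\theta_\dagger$, this labeling has higher likelihood than $z^{\rm dom}$, although none of its blocks is a community.

### 4.2 General (Non-Homogeneous) Mixed Membership Models

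**[B1] Comparable communities:** For a constant $L$, all $k\hat\alpha_j$ and $w_j$ lie in $[1/L,L]$. The measures $\sum_j\alpha_j\delta_{w_j}$ converge weakly to a measure $\omega$ of mass $\alpha_0$. Here $\delta_x$ denotes a point mass.

For a finite measure $\nu$ on pairs $(w,b)\in[1/L,L]\times[0,2L]$, define
$$F_\nu(t)=\exp\Big(-\int E_1(t/b)\,d\nu\Big),\qquad\Phi(\nu)=2\int_0^\infty(1-F_\nu(t))\,dt-\int\frac{b^2}w\,d\nu ,$$
with $E_1(t/0)=0$. For a vector $b\in\mathcal B:=[0,2L]^k$, put $\nu_b=\sum_j\alpha_j\delta_{(w_j,b_j)}$.

**Proposition 4.2 (Optimal multipliers).** *Among measures with first marginal $\omega$, the functional $\Phi$ has a unique maximizer $\nu_*$. There are a cutoff $w_c\ge0$ and a positive increasing function $b_*$ such that, $\nu_*$-almost everywhere, $b=0$ when $w<w_c$ and $b=b_*(w)$ when $w>w_c$. An atom of $\omega$ at $w_c$ may be split between $0$ and one positive value.*

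*The surviving weight $\theta_s=\nu_*\{b>0\}$ satisfies*
$$\min(\alpha_0,1)\le\theta_s\le\min(\alpha_0,\theta_*). \tag{2}$$
*For every $\alpha_0$, both bounds are attained. The upper bound is attained when all strengths are equal.*

**Theorem 4.3 (Likelihood fits for unequal communities).** *Under A1–A4 and B1, for every likelihood fit $\hat z$ there is a random $b\in\mathcal B$ such that, in probability,*
$$\mathrm{dist}(\hat z,z^b)\to0\qquad\text{and}\qquad\nu_b\to\nu_*\ \text{ weakly}.$$

**Remark 3 (Survival and erasure):** A community with $b_j\ge\epsilon$ has its own block in $z^b$, which contains every node with $\pi_u(j)>2L/(2L+\epsilon)$. The communities with $b_j=o(1)$ together receive $o(n)$ nodes, by (9) below. Thus (2) limits the total Dirichlet weight of the communities that the fit finds.

### 4.3 Proof Outline

**Step 1: Edges inside blocks.** Uniformly over partitions, the excess fraction of edges inside blocks is governed by a quadratic function $H(z)$ of the memberships. See Appendix B.1.

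**Step 2: Rounding.** Each partition $z$ yields multipliers $b$ with $H(z)\le\Phi(\nu_b)/\alpha_0+O(\sqrt{s(z)}+\delta)$. The partition $z^b$ attains $\Phi(\nu_b)/\alpha_0$ up to $O(\delta)$. See Appendix B.1.

**Step 3: Optimization.** We maximize $\Phi$ in Appendix A.

**Step 4: Stability.** A nearly optimal partition is close to $z^b$, except that it may merge blocks. Merging increases $s(z)$ enough for the likelihood to reject it. See Appendices B.2 and B.3.

### 4.4 Comparison with Previous Results

**The tensor method:** Fix $\alpha_0$, and suppose that $n=\tilde\Omega(k^2)$ and $(p-q)/\sqrt p=\tilde\Omega(k/\sqrt n)$, where tildes hide polylogarithmic factors. The main theorem of Anandkumar et al. (2014) estimates each row of the membership matrix with $\ell_1$ error $\tilde O(\sqrt{np}/(p-q))$. With large enough logarithmic factors in the conditions, the average error per node is $o(1)$. Taking the largest estimated coordinate then recovers $z^{\rm dom}$ on almost all nodes. So for $\alpha_0>\theta_*$, a polynomial time method succeeds on networks where the exact block model fit fails.

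**The resolution limit:** Fortunato and Barthélemy (2007) showed that modularity merges small communities. In our setting the members of an erased community are dispersed among the survivors, and no resolution restores consistency.

## 5 Conclusion

The homogeneous block model can find communities of total Dirichlet weight at most $\theta_*$. For identical communities this gives a sharp threshold and an exact error rate.

Three cases remain open. We have not shown that standard modularity succeeds below $\theta_*$, since our positive result uses a larger resolution. We have not located the likelihood threshold when $p/q$ is bounded. For the unrestricted block model, $\theta_\dagger$ is only an upper bound on the overlap that can be tolerated. The results are also asymptotic, and the likelihood analysis has error terms of order $1/\log(k\lambda)$, so convergence may be slow.

## Appendix A: Variational Analysis

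### A.1 A comparison lemma and the critical overlap

For a continuous function $U:(0,\infty)\to(0,1]$, define $\varphi_U(u)=\int_0^\infty U(ux)e^{-x}\,dx$. Since $\partial_uE_1(t/u)=e^{-t/u}/u$, Fubini's theorem gives
$$\int_0^b\varphi_U(u)\,du=\int_0^\infty U(t)E_1(t/b)\,dt. \tag{3}$$

**Lemma A.1 (Comparison).** *If $U/V$ is nondecreasing, so is $\varphi_U/\varphi_V$. Strict monotonicity is also preserved.*

*Proof.* Let $X$ have density proportional to $V(t)e^{-t/u}$. Then $\varphi_U(u)/\varphi_V(u)=\mathbb E(U/V)(X)$. Its derivative in $u$ is $u^{-2}\mathrm{Cov}((U/V)(X),X)$. This is nonnegative, and it is positive if $U/V$ increases strictly. ∎

*Proof of Lemma 2.1.* Put $F_\theta=e^{-\theta E_1}$ and $\varphi_\theta=\varphi_{F_\theta}$. Since $\mathbb P(y_2\le t<y_1)=\theta E_1(t)F_\theta(t)$, we have $\theta m'(\theta)=\mathbb E(y_1-y_2)$. By (3), $m'(\theta)=\int_0^1\varphi_\theta$. Integration by parts gives $m(\theta)=\theta\varphi_\theta(1)$. Hence
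$$r(\theta):=1-\frac{M_2(\theta)}{M_1(\theta)}=\frac{\theta m'(\theta)}{m(\theta)}=\int_0^1\frac{\varphi_\theta(u)}{\varphi_\theta(1)}\,du. \tag{4}$$
For $\theta>\theta'$, the ratio $F_\theta/F_{\theta'}$ increases strictly. By Lemma A.1, the continuous function $r$ decreases strictly.

The function $t^\theta/F_\theta(t)$ increases strictly, so $\varphi_\theta(u)>u^\theta\varphi_\theta(1)$ for $u<1$. Thus $r(\theta)>1/(1+\theta)$. In particular $r(0+)=1$ and $r(1)>1/2$.

Using $E_1(t)\le e^{-t}$ for $t\ge1$ gives $m(\theta)\le2+\log\theta$ for $\theta\ge1$. If $r\ge1/2$ held everywhere, $m$ would grow at least as fast as $\sqrt\theta$. So $r$ crosses $1/2$, and both constants exist and are unique. Finally, the logarithmic derivative of $\theta M_1^2=m^2/\theta$ is $(2r-1)/\theta$. ∎

### A.2 Proof of Proposition 4.2

**Existence and optimality condition:** The functional $\Phi$ is concave. It is weakly continuous on measures of mass $\alpha_0$, because $1-F_\nu(t)\le\alpha_0E_1(t/2L)$ is integrable. So a maximizer $\nu$ exists. A small constant multiplier gives $\Phi>0$, so $\nu\{b>0\}>0$. By strict convexity of the exponential, all maximizers have the same $F=F_\nu$.

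Write $\varphi=\varphi_F$. By (3), the derivative of $\Phi$ at $\nu$ toward $\nu'$ is $\int g\,d(\nu'-\nu)$, where
$$g(w,b)=2\int_0^b\varphi(u)\,du-\frac{b^2}w .$$
Thus $\nu$ is optimal if and only if $b$ maximizes $g(w,\cdot)$ for $\nu$-almost every $(w,b)$. Since $\varphi<1$, every such maximizer satisfies $b<w$, and the constraint $b\le2L$ is inactive.

**Structure and uniqueness:** We have
$$t\,(\log F)'(t)=\int_{b>0}e^{-t/b}\,d\nu, \tag{5}$$
which decreases strictly in $t$. So $F(at)/F(t)$ decreases strictly for each $a>1$. By Lemma A.1, so does $\varphi(au)/\varphi(u)$. It follows that $\log(\varphi(u)/u)$ is strictly concave in $\log u$.

Now $\partial_bg=2b\,(\varphi(b)/b-1/w)$. Hence $g(w,\cdot)$ has at most one positive local maximum. It is the right endpoint $b_*(w)$ of the interval $\{b:\varphi(b)/b>1/w\}$, and it increases with $w$.

Let $w_c=\inf\{w>0:\sup_bg(w,b)>0\}$. For $b>0$, the value $g(w,b)$ increases strictly in $w$. The unique maximizer is therefore $0$ for $w<w_c$ and $b_*(w)$ for $w>w_c$. At $w_c$ there are at most two maximizers. The division of an atom at $w_c$ between them is determined by $F$, so $\nu$ is unique.

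**Upper bound:** Let $b>0$ maximize $g(w,\cdot)$, and suppose that $\theta:=\nu\{(w',b'):b'\ge b\}$ is positive. Stationarity gives $\varphi(b)=b/w$. Together with $g(w,b)\ge0$, this yields
$$\int_0^b\varphi(u)\,du\ge\tfrac12\,b\varphi(b).$$
By (5), $F(t)/F_\theta(t/b)$ is nondecreasing. Lemma A.1 then gives $\varphi(u)/\varphi(b)\le\varphi_\theta(u/b)/\varphi_\theta(1)$ for $u\le b$. By (4),
$$\int_0^b\varphi(u)\,du\le r(\theta)\,b\varphi(b).$$
So $r(\theta)\ge1/2$, which means $\theta\le\theta_*$. This holds for $\nu$-almost every positive $b$, and hence $\theta_s\le\theta_*$.

**Lower bound:** Suppose that $\theta_s<1$. By (5), $t^{\theta_s}/F(t)$ is nondecreasing, so $\varphi(u)\ge u^{\theta_s}\varphi(1)$ for $u\le1$. For every $w$, it follows that $g(w,b)>0$ for small $b>0$. Zero is then never a maximizer, and $\theta_s=\alpha_0$.

**Sharpness:** If $\omega=\alpha_0\delta_w$, the maximizer has the form $\theta\delta_{(w,b)}+(\alpha_0-\theta)\delta_{(w,0)}$. Its value is $2bm(\theta)-\theta b^2/w$. The best $b$ is $wM_1(\theta)$, which gives $w\theta M_1(\theta)^2$. By Lemma 2.1, $\theta_s=\min(\alpha_0,\theta_*)$.

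For the lower bound, let $\alpha_0>1$ and $\omega=\delta_w+(\alpha_0-1)\delta_{w/4}$. Consider
$$\nu=\delta_{(w,b)}+(\alpha_0-1)\delta_{(w/4,0)},\qquad b=wM_1(1).$$
Here $b\ge w/2$, since $M_1(1)$ is the Golomb–Dickman constant $0.624\ldots$. The optimality condition holds at $w$ by the previous paragraph, applied with total mass one. The standard bound $E_1(t)\ge-\log(2t)$ gives $\varphi(u)\le2u/b\le4u/w$. Thus $g(w/4,\cdot)\le0$, so $\nu$ is optimal and $\theta_s=1$. ∎

### A.3 Finitely many communities

Put $J(b)=\Phi(\nu_b)/\alpha_0$, $J_k=\max_{b\in\mathcal B}J(b)$ and $J_*=\Phi(\nu_*)/\alpha_0>0$.

**Lemma A.2.** *We have $J_k\to J_*$. Moreover, $J(b)\to J_*$ implies $\nu_b\to\nu_*$.*

*Proof.* By its monotone structure, $\nu_*$ is the image of Lebesgue measure on $(0,\alpha_0)$ under a pair of nondecreasing functions $(w(t),b(t))$. Order the communities by strength and set $b_j=b(\sum_{l<j}\alpha_l+\alpha_j/2)$. Since $\max_j\alpha_j\to0$, B1 gives $\nu_b\to\nu_*$. So $\liminf J_k\ge J_*$.

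Conversely, every subsequential limit of measures $\nu_b$ has first marginal $\omega$. Both claims now follow from compactness, continuity of $\Phi$ and uniqueness of $\nu_*$. ∎

## Appendix B: Proofs of the Recovery Results

We work on the events of Lemma C.2 and argue along an arbitrary sequence of outcomes in them. Constants $c,C>0$ may depend on $\alpha_0$, $L$ and $\omega$. Write $\langle f\rangle=n^{-1}\sum_uf(\pi_u)$. Let $Z_b(\pi)$ be the largest of the numbers $b_j\pi(j)$, and let $\Delta_b(\pi)$ be its gap to the second largest.

### B.1 Reduction to multipliers

For a partition $z$, define
$$h_{ij}=\frac1{n\hat\alpha_j}\sum_{u:z_u=i}\pi_u(j),\qquad H(z)=\sum_i\sum_j\hat\alpha_jw_jh_{ij}^2 .$$
Thus $h_{ij}$ is the share of community $j$ that lies in block $i$. We have $\sum_j\hat\alpha_jh_{ij}=\mu_i$ and $\sum_j\hat\alpha_jw_j=1$. By (E1), $\sum_ih_{ij}=1+O(\delta)$, so $H\le1+O(\delta)$.

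**Lemma B.1 (Edges inside blocks).** *Uniformly over all partitions,*
$$f_{\rm in}(z)-\tilde s(z)=\lambda\big(H(z)-s(z)+O(\delta)\big).$$

*Proof.* Summing $\pi_u^\top P\pi_v$ over ordered pairs in a common block gives $n^2(qs+\beta H)$. The terms with $u=v$ contribute $O(n(q+k\beta))=O(n^2\beta\delta)$.

Give each block an independent random sign and average (E4) over these signs. This shows that the sum of $G_{uv}$ over the same pairs is within $Cn\sqrt d=O(n^2\beta\delta)$ of its conditional mean.

The one-block partition has $H=1+O(\delta)$, so $2|G|=nd(1+O(\lambda\delta))$. Divide the two expressions and use $|\tilde s-s|=O(1/n)=O(\lambda\delta)$. ∎

Given $z$, choose $\iota(j)\in\arg\max_ih_{ij}$. Define the *multipliers of $z$* by $b_j=w_jh_{\iota(j)j}$, so that $b\in\mathcal B$. Put
$$x_{uj}=w_jh_{z_uj}\pi_u(j),\qquad D_u=Z_b(\pi_u)-\max_jx_{uj},\qquad R_u=\sum_{j:\iota(j)\ne z_u}x_{uj}.$$
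The quantities $D_u$ and $R_u$ are nonnegative. Let $D$ and $R$ be their averages over the nodes.

**Lemma B.2 (Rounding).** *For every $b\in\mathcal B$,*
$$H(z^b)\ge J(b)-C\delta. \tag{6}$$
*For every partition $z$, with multipliers $b$,*
$$H(z)+R+2D\le J(b)+C\sqrt{s(z)}+C\delta. \tag{7}$$

*Proof.* By (E2) and Lemma C.1,
$$2\langle Z_b\rangle-\sum_j\hat\alpha_jb_j^2/w_j=J(b)+O(\delta).$$
For the partition $z^b$, keep only the terms $i=j$ in $H$ and use $w_jh_{jj}^2\ge2b_jh_{jj}-b_j^2/w_j$. This gives (6).

Nonnegative numbers satisfy $(\sum_jx_j-\max_jx_j)^2\le\sum_{j\ne l}x_jx_l$. For any family $\mathcal F$ of blocks, Cauchy–Schwarz and (E1) therefore give
$$
\begin{aligned}
\frac1n\sum_{u:z_u\in\mathcal F}\Big(\sum_jx_{uj}-\max_jx_{uj}\Big)
&\le L\Big(\sum_{i\in\mathcal F}\sum_{j\ne l}h_{ij}h_{il}\langle\pi(j)\pi(l)\rangle\Big)^{1/2}\\
&\le C\Big(\sum_{i\in\mathcal F}\mu_i^2\Big)^{1/2}.
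\end{aligned}\tag{8}
$$
Since $H(z)=n^{-1}\sum_{u,j}x_{uj}$, we obtain $H(z)\le\langle Z_b\rangle-D+C\sqrt s$. The definitions also give $H(z)=\sum_j\hat\alpha_jb_j^2/w_j+R$. Subtracting this identity from twice the inequality proves (7). ∎

### B.2 Stability

Suppose that $\nu_b\to\nu_*$. By (E3), every block of $z^b$ has $O(n/k)$ nodes. By (E2), Lemma C.1 and Markov's inequality,
$$t_u\ge0\ \text{ and }\ \frac1n\sum_ut_u\to0\quad\Longrightarrow\quad\#\{u:\Delta_b(\pi_u)\le t_u\}=o(n). \tag{9}$$

Let $z^\circ$ be the partition defined by a maximizer of $J$. Lemma A.2 and (6) give
$$H(z^\circ)\ge J_k-C\delta,\qquad s(z^\circ)\le C/k. \tag{10}$$

**Lemma B.3 (Stability).** *Suppose that $s(z)\le C/k$ and $H(z)\ge J_*-o(1)$, and let $b$ be the multipliers of $z$. Then*
$$\nu_b\to\nu_*,\qquad s(z^b)=O(1/k),\qquad H(z^b)\ge H(z)-O(\delta).$$
*If in addition $s(z)\le s(z^b)+o(1/k)$, then $\mathrm{dist}(z,z^b)\to0$.*

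*Proof.* By (7), $J(b)\to J_*$ and $R,D\to0$. The first three claims follow from Lemma A.2, (E3), (6) and (7).

Consider a node with $z_u\ne\iota(z_u^b)$, and let $j$ maximize $x_{uj}$. If $\iota(j)=z_u$, then $j\ne z^b_u$ and $x_{uj}=b_j\pi_u(j)$, so $D_u\ge\Delta_b(\pi_u)$. Otherwise $x_{uj}\le R_u$, so $D_u+R_u\ge Z_b(\pi_u)\ge\Delta_b(\pi_u)$. By (9), there are only $o(n)$ such nodes.

It remains to show that $\iota$ is essentially one-to-one. Let $a_j$ be the fraction of nodes with $z^b_u=j$. Let $a'_j$ be the fraction with both $z^b_u=j$ and $z_u=\iota(j)$. Then $a_j\le C/k$ and $\sum_j(a_j-a'_j)\to0$.

From each fiber of $\iota$, remove one index with the largest $a'_j$, and let $N$ be the set of remaining indices. Then
$$s(z)\ge\sum_i\Big(\sum_{j:\iota(j)=i}a'_j\Big)^2\ge\sum_j(a'_j)^2+\sum_{j\in N}(a'_j)^2\ge s(z^b)-o(1/k)+\frac1k\Big(\sum_{j\in N}a'_j\Big)^2 .$$
The additional hypothesis forces $\sum_{j\in N}a'_j\to0$. Since $\iota$ is one-to-one outside $N$, it provides the required relabeling. ∎

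### B.3 Proofs of Theorems 4.3 and 4.1

**A formula for the likelihood:** Let $\rho=|G|/\binom n2$. Since $\beta=O(1/k)$, A4 gives $\rho\to0$. For $z\in[k]^n$ we have $s\ge1/k$ and $\tilde s/s\to1$. Put
$$x=f_{\rm in}-\tilde s,\qquad y=\frac{\rho x}{1-\rho},\qquad\psi(t)=\frac{(1+t)\log(1+t)-t}{|t|}.$$
If $x\le0$, then $\ell(z)=0$. Otherwise $\ell(z)/\binom n2$ is the mutual information between two indicators of a random node pair: being an edge, and lying in one block. Each entry of their joint table differs from the product of the marginals by $\pm\rho x$. Hence
$$\frac{\ell(z)}{|G|}=x\Psi,\qquad\Psi=\psi\Big(\frac x{\tilde s}\Big)+\psi\Big(\frac{-x}{1-\tilde s}\Big)+\psi\Big(\frac{-y}{\tilde s}\Big)+\psi\Big(\frac y{1-\tilde s}\Big). \tag{11}$$

The function $\psi$ extends continuously to $[-1,\infty)$, with $\psi(0)=0$. It increases with $|t|$ on each side of zero and is at most $1$ on $[-1,1]$. For $t>0$ it equals $\log(1+t)-1+t^{-1}\log(1+t)$. The last three arguments in (11) lie in $[-1,1]$, so
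$$|\Psi-\log(1+x/\tilde s)|\le3.$$

**The fit has small blocks and nearly maximal $H$:** Put $T=\log(k\lambda)$. Then $T\to\infty$ and $\delta T\to0$. By (10) and Lemma B.1, $\ell(z^\circ)/|G|\ge\lambda(J_kT-C)$. Since $x\le C\lambda$ for every partition, a likelihood fit $\hat z$ satisfies
$$J_kT-C\le\frac x\lambda\log\Big(1+\frac{C\lambda}s\Big),\qquad\frac x\lambda\le H+C\delta\le J_k+C\sqrt s+C\delta. \tag{12}$$

The logarithm in (12) is at least $cT$, so $s\le Ce^{-cT}$. It is at most $T+C$, because $s\ge1/k$. Its product with $\sqrt s+\delta$ therefore tends to zero. Returning to (12), we find that the logarithm is at least $T-C$. It follows that
$$s(\hat z)\le C/k,\qquad H(\hat z)\ge J_k-C/T.$$

**The fit does not merge blocks:** Apply Lemma B.3 to $\hat z$, and mark the quantities of $z^b$ with primes. By Lemma B.1, $x'\ge x-C\lambda\delta$. By (7), both $x/\lambda$ and $x'/\lambda$ tend to $J_*$.

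Suppose that $s'\le(1-\epsilon)s$ along a subsequence, for a fixed $\epsilon>0$. Compare the four terms of $\Psi'$ with those of $\Psi$:

- The first increases by at least $\epsilon-o(1)$, since its argument tends to infinity.
- The second changes by $o(1)$, by uniform continuity.
- The third does not decrease, since $y'/\tilde s'\ge y/\tilde s$ eventually.
- The fourth is $o(1)$ for both partitions.

Since $\Psi\le T+C$ and $\delta T\to0$,
$$x'\Psi'\ge(x-C\lambda\delta)(\Psi+\epsilon-o(1))\ge x\Psi+c\epsilon\lambda .$$
This contradicts the definition of a likelihood fit. So $s\le s'+o(1/k)$, and Lemma B.3 proves Theorem 4.3.

**The homogeneous case:** By Appendix A.2, $\nu_*$ puts weight $\kappa\alpha_0$ on the multiplier $\bar b=M_1(\kappa\alpha_0)$ and the rest on zero. Let $S=\{j:b_j>\bar b/2\}$ and $\tilde b=\bar b\,\mathbf 1_S$. Then $|S|/k\to\kappa$ and $k^{-1}\sum_j|b_j-\tilde b_j|\to0$.

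If $z_u^b\ne z_u^S$, then $\Delta_b(\pi_u)\le\sum_j|b_j-\tilde b_j|\pi_u(j)$. By (E1) and (9), $\mathrm{dist}(z^b,z^S)\to0$.

By (E5), each block of $z^{\rm dom}$ has $(1+o(1))n/k$ nodes. The partition $z^S$ agrees with the blocks indexed by $S$, and no relabeling can match more than $|S|$ blocks. Hence $\mathrm{dist}(z^S,z^{\rm dom})\to1-\kappa$. ∎

### B.4 Proof of Theorem 4.2

Write $M=M_1(\alpha_0)$. By (E5), $\sum_iv_i^2=s(1+o(\lambda))$. Lemma B.1 then gives, uniformly in $z$ and $\gamma$,
$$Q_\gamma(z)/\lambda=H-\Gamma s+o(\gamma s)+O(\delta). \tag{13}$$
Note also that $\gamma\le\max(1,\Gamma)$.

**Part (a):** Compare $\hat z_\gamma$ with $z^\circ$, using (7) and (10). This gives $H\ge J_*-o(1)$ and $\Gamma s\le C\sqrt s+C\Gamma/k$. Since $\Gamma\ge\sqrt k$, we get $s\le C/k$, so Lemma B.3 applies.

Comparison with $z^b$ now gives $\Gamma(s-s(z^b))\le C\delta+o(\Gamma/k)$. Hence $s\le s(z^b)+o(1/k)$. Lemma B.3 and the last step of Appendix B.3 yield (1).

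**Part (b):** If the claim fails, there is a sequence of outcomes and resolutions with $\mathrm{dist}(\hat z_\gamma,z^{\rm dom})\to0$. Changing the labels of $\epsilon n$ nodes changes $H$ and $s$ by $O(\epsilon)$. By (E5), $H(\hat z_\gamma)\to M^2$ and $s(\hat z_\gamma)\to0$. Also $s(\hat z_\gamma)\ge(1-o(1))/k$, since $k$ blocks cover almost all nodes. Pass to a subsequence on which one of three cases holds.

*Case 1: $\Gamma\le0$.* In (13), the one-block partition scores $1+|\Gamma|+o(1)$. The partition $\hat z_\gamma$ scores $M^2+o(1+|\Gamma|)$, which is smaller.

*Case 2: $0<\Gamma=o(k)$.* The partition $z^\circ$ scores $J_*-o(1)$, and $\hat z_\gamma$ scores at most $M^2+o(1)$. By Lemma 2.1, $J_*=\theta_*M_1(\theta_*)^2/\alpha_0>M^2$.

*Case 3: $\Gamma\ge\tau k$ for a constant $\tau\in(0,1)$.* Start from $z^{\rm dom}$, and make a singleton of each node with $\max_j\pi_u(j)<\tau/4$. Call the result $z'$, and let $f$ be the fraction of nodes moved.

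We claim that $\liminf f>0$. Divide the communities into $\lceil8/\tau\rceil$ nearly equal groups. The group totals of $\pi$ have a limiting Dirichlet law, under which all totals are below $\tau/4$ with positive probability. The claim follows from (E5).

Cauchy–Schwarz on the terms $h_{jj}^2$ gives $H(z')\ge M^2-\tau f/2-o(1)$. The block sizes in (E5) give $s(z')\le(1-f+o(1))/k$. So $z'$ outscores $\hat z_\gamma$ by at least
$$(f-o(1))\Gamma/k-\tau f/2-o(1)>0.$$
Each case contradicts the optimality of $\hat z_\gamma$.

**Part (c):** Put $\epsilon=\alpha_0^{-3/7}$, $t=\lceil\alpha_0^{8/7}\rceil$ and $\sigma=\alpha_0/t$. Call a block of $\hat z_\gamma$ *small* if $\mu_i\le k^{-1/2}$. Call it *weak* if it is small and $\max_jh_{ij}\le\epsilon$.

By (8), a family of small blocks with all $h_{ij}\le a$ contributes at most $aM+o(1)$ to $H$. The weak blocks thus contribute at most $\epsilon M+o(1)$. Taking $a=2$ shows that at most $k(2M+o(1))/\epsilon^2$ small blocks are not weak. At most $\sqrt k$ blocks are not small. If $W$ is the union of the weak blocks and $f=|W|/n$, it follows that
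$$1-\mathrm{dist}(\hat z_\gamma,z^{\rm dom})\le f+2M/\epsilon^2+o(1). \tag{14}$$

Divide $[k]$ into $t$ nearly equal sets $S_1,\dots,S_t$. The quantity $\sum_a\max_{j\in S_a}\pi_u(j)$ is at most one. By (E2), Lemma C.1 and (15) below, its average is at least $m(\sigma)/\sigma-o(1)\ge1-\sigma-o(1)$. So for some $a$,
$$\frac1n\sum_{u\in W}\max_{j\in S_a}\pi_u(j)\ge\frac{f-\sigma}t-o(1).$$

Replace the weak blocks by the restriction of $z^{S_a}$ to $W$. By Cauchy–Schwarz, the new blocks contribute at least $(f-\sigma)_+^2/t-o(1)$ to $H$. By (E3), they add $O(1/k)$ to $s$. Comparison with $z^\circ$ shows that $\Gamma s(\hat z_\gamma)=O(1)$, so the errors in (13) are $o(1)$. Optimality therefore gives
$$f\le\sigma+\sqrt{t\epsilon M}+o(1).$$
Insert this in (14) and use $M\le(2+\log\alpha_0)/\alpha_0$. ∎

### B.5 Proof of Proposition 4.1

**The two criteria agree to leading order:** Let $A$, $A'$ and $B$ be the laws of the ordered label pair of a random edge, non-edge and node pair, respectively. The unrestricted profile log-likelihood ratio, divided by $|G|$, is
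$$\mathrm{KL}(A\|B)+\frac{1-\rho}\rho\,\mathrm{KL}(A'\|B).$$
The second term lies in $[0,1]$, because $A'\le B/(1-\rho)$. On the support of $A$, (E5) gives $B_{ij}/(v_iv_j)\in[1/3,2]$. The criterion thus equals $\mathcal I(z)+O(1)$, uniformly in $z$.

**Partitions near $z^{\rm dom}$:** By (E5), the conditional mean number of edges between two distinct blocks of $z^{\rm dom}$ is $O(nd/k^2)$. By Bernstein's inequality and A2, with high probability $A_{ij}\le C/k^2$ for all $i\ne j$. Also $A_{ii}\le C/k$. Hence
$$\mathcal I(z^{\rm dom})\le f_{\rm in}(z^{\rm dom})\log k+C=(\lambda M_1^2+o(1))\log k.$$
If $\mathrm{dist}(z,z^{\rm dom})\le\epsilon$, the label pair of a random edge changes with probability at most $3\epsilon$. Fano's inequality gives $\mathcal I(z)\le\mathcal I(z^{\rm dom})+C\epsilon\log k+C$.

**A better partition:** Color the communities as evenly as possible with $\lfloor\sqrt k\rfloor$ colors. Let $z'$ label each node by the colors of its two largest communities, which uses at most $k$ labels.

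By (E5), the edges whose endpoints share one of their two largest communities have conditional mean count at least $\frac12n^2\beta((M_1+M_2)^2-o(1))$. With high probability, the endpoints of a random edge therefore share a color with probability at least $\lambda(M_1+M_2)^2-o(1)$. Two independent endpoints share a color with probability $O(k^{-1/2})$. Applying the data processing inequality to this event gives
$$\mathcal I(z')\ge\big(\tfrac12\lambda(M_1+M_2)^2-o(1)\big)\log k.$$
For $\alpha_0>\theta_\dagger$ we have $\frac12(M_1+M_2)^2>M_1^2$. So $z'$ beats every partition within a small constant distance of $z^{\rm dom}$. ∎

## Appendix C: Approximation and Concentration Bounds

### C.1 Poisson approximation

For $b\in\mathcal B$, let $\xi_1\ge\xi_2$ be the two largest points of a Poisson process whose mean number of points above $t$ is $-\log F_{\nu_b}(t)$. Missing points are taken to be zero. Note that $\mathbb E\xi_1=\int_0^\infty(1-F_{\nu_b})$.

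**Lemma C.1.** *For $r=1,2$, the $r$th largest of the numbers $b_j\pi(j)$ has mean $\mathbb E\xi_r/\alpha_0+O(1/k)$, uniformly in $b\in\mathcal B$. If $\nu_b\to\nu_*$, then*
$$\lim_{\epsilon\to0}\limsup_{k\to\infty}\mathbb P(\Delta_b(\pi)\le\epsilon)=0.$$

*Proof.* Since $\int_0^\infty E_1=1$ and $\int_0^\infty E_1^2=2\log2$, the bound $1-e^{-x}\ge x-x^2/2$ gives
$$0\le\theta-m(\theta)\le\theta^2. \tag{15}$$
Write $\pi(j)=Y_j/\sum_lY_l$, where $Y_j$ is the sum of the points of an independent Poisson process with intensity $\alpha_je^{-y}dy/y$. Let $Y_j^{\max}$ be the largest of these points. Scaling the $j$th process by $b_j$ and taking the union produces the process that defines $\xi_1$ and $\xi_2$.

Both $\xi_r$ and the $r$th largest $b_jY_j$ are at least the $r$th largest $b_jY_j^{\max}$. Both exceed it by at most $2L\sum_j(Y_j-Y_j^{\max})$, which has mean $O(1/k)$ by (15). The first claim follows because $\sum_lY_l$ is independent of $\pi$ and has mean $\alpha_0$.

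If $\nu_b\to\nu_*$, then $-\log F_{\nu_b}$ converges pointwise to a continuous, strictly decreasing function with range $(0,\infty)$. So $(\xi_1,\xi_2)$ converges in law to a pair of almost surely distinct points. The second claim follows from the same coupling, since the law of $\sum_lY_l$ is fixed. ∎

### C.2 The high probability event

Fix a small $\epsilon_0>0$ with $\nu_*\{b>\epsilon_0\}>\epsilon_0$. For Theorem 4.2(c), also take $\epsilon_0<\sigma/2$.

**Lemma C.2.** *Under A1–A3 and B1, the following hold with high probability.*

**(E1)** *For all $j\ne l$, $\langle\pi(j)\rangle=\hat\alpha_j(1+O(\delta))$ and $\langle\pi(j)\pi(l)\rangle\le C/k^2$.*

**(E2)** *For all $b\in\mathcal B$ and $\epsilon>0$,*
$$|\langle Z_b\rangle-\mathbb EZ_b|\le C\delta,\qquad\langle\mathbf 1\{\Delta_b\le\epsilon\}\rangle\le\mathbb P(\Delta_b\le\epsilon+C/k)+C\delta.$$

**(E3)** *For all $b\in\mathcal B$ with $\sum_{j:b_j\ge\epsilon_0}\alpha_j\ge\epsilon_0$, every block of $z^b$ has at most $Cn/k$ nodes.*

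**(E4)** *For all $\eta\in\{\pm1\}^n$, $|\eta^\top(G-\mathbb E[G\mid\pi_1,\dots,\pi_n])\eta|\le Cn\sqrt d$.*

**(E5)** *In the homogeneous model, uniformly over the indices:*

- *Every degree is $d(1+o(\lambda))$.*
- *For $z^{\rm dom}$, we have $\mu_j=(1+o(1))/k$, $h_{jj}=M_1+o(1)$, and $h_{ij}\le C/k$ for $i\ne j$.*
- *Community $j$ is among the two largest for $(2+o(1))n/k$ nodes. Their memberships in $j$ sum to $(M_1+M_2+o(1))n/k$.*
- *The empirical distribution function of $\max_j\pi_u(j)$ is uniformly within $o(1)$ of the true one.*

*Proof.* For a function $f$ with values in $[0,1]$, Bernstein's inequality gives
$$|\langle f\rangle-\mathbb Ef|\le C\Big(\sqrt{t\,\mathbb Ef/n}+t/n\Big) \tag{16}$$
with probability at least $1-2e^{-t}$.

For (E1), take $t=3\log k$, and use A2 and $\mathbb E\pi(j)\pi(l)\le\hat\alpha_j\hat\alpha_l$.

For (E2), note that $Z_b$ and $\Delta_b$ are $2$-Lipschitz in $b$ for the maximum norm. Take a grid of mesh $1/k$ for $b$ and for $\epsilon\in[0,2L]$. Apply (16) with $t=Ck\log k$ and a union bound.

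For (E3), put $S=\{l:b_l\ge\epsilon_0\}$. The event $z_u^b=j$ implies
$$2L\,\pi_u(j)\ge\epsilon_0\max_{l\in S\setminus\{j\}}\pi_u(l). \tag{17}$$
In the gamma representation, $\mathbb P(Y_j\ge y)\le2\alpha_j(1+\log^+(1/y))$. The independent variable $V=\max_{l\in S\setminus\{j\}}Y_l$ satisfies
$$\mathbb P(V\le y)\le e^{-\epsilon_0E_1(y)/2}\le(2y)^{\epsilon_0/2}.$$
So $\mathbb E\log^+(1/V)\le C$, and (17) has probability at most $C/k$. Apply (16) with $t=2k$ to the at most $k2^k$ pairs $(S,j)$.

For (E4), condition on the memberships. On (E1), the edge variances sum to at most $nd$. Bernstein's inequality and a union bound over the $2^n$ sign vectors give the claim.

For (E5), the conditional expected degrees are $d(1+O(\lambda\delta))$ by (E1). With high probability, all degrees are within $C\sqrt{d\log n}=o(\lambda d)$ of these values. The next two items follow from (16) with $t=3\log k$. Their means are given by symmetry and Lemma C.1, and $\mathbb Eh_{ij}\le1/(k-1)$ for $i\ne j$. The last item is the Dvoretzky–Kiefer–Wolfowitz inequality. ∎
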